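# Selecting the Most Representative Sample is NP-Hard Even for Yes/No Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gamez, Modave, and Kosheleva proved that it is NP-hard to choose a sample of a given size whose means, or means and even central moments, are closest to those of the population, however closeness is measured.**

We give a simpler proof. For characteristics with values 0 and 1, the mean determines all the moments. Hence an instance of one-in-three satisfiability, padded with zeros, is already an instance of sample selection.

As in the original statement, the number of characteristics is part of the input. The result also holds when the sample must form the fraction $1/q$ of the population, for any fixed integer $q\ge 2$.

## I. Introduction to the problem

A pollster who can interview only some of the voters would like this group to resemble the whole electorate. For instance, age and income should have about the same average and the same spread in both. How hard is it to find the group with the best resemblance?

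Gamez, Modave, and Kosheleva [2] showed that this task is NP-hard. They start with the problem of splitting integers $s_1,\ldots,s_m$ into two parts with equal sums. Each $s_i$ produces a pair of objects with values $\pm s_i$, both labeled by $2^i$. Most of the proof is an inductive divisibility argument, which forces a perfectly representative sample to take one object from each pair. The even moments then agree because of the symmetry between $s_i$ and $-s_i$.

In this paper, we use only yes/no characteristics, each held by exactly three objects. A perfectly representative third of the population must contain exactly one of these three, and this is precisely the condition in a classical NP-complete problem. The pairs, the labels, the induction, and the symmetry are no longer needed.

*Comment.* The ingredients of our proof are known. The closest construction we know is that of Lang and Skowron [6], who encode exact cover by binary attributes to show that it is NP-hard to find a committee with prescribed attribute frequencies. Their target frequencies are a separate input, whereas here they must be those of the population. Bernstein et al. [1] prove that it is NP-hard to find a set, of unrestricted size, that contains a given fraction of each set in a family. Joshi et al. [4, Theorem A.2] treat a related selection problem for kernel distances. Padding with zeros is a standard way to fix the size of a solution. Our contribution is the observation that binary encoding and padding suffice for the whole theorem of [2], moments included.

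## II. Formulation of the problem in exact terms

We use the setting and notation of [2].

**Definition 1.** *A* population *is a table of numbers $x_{j,i}$, where $1\le j\le k$ and $1\le i\le N$. The entry $x_{j,i}$ is the value of characteristic $j$ for object $i$. A* sample *is a non-empty set $I\subseteq\{1,\ldots,N\}$.*

**Definition 2.** *The* means *and the* central moments *of a sample $I$ are*

$$E_j(I)=\frac1{|I|}\sum_{i\in I}x_{j,i},\qquad M_j^{(r)}(I)=\frac1{|I|}\sum_{i\in I}\bigl(x_{j,i}-E_j(I)\bigr)^r.$$

*We consider three kinds of* statistics tuple *$t(I)$:*

- *the $E$-tuple lists all the means;*
- *the $(E,V)$-tuple lists all the means and all the variances $M_j^{(2)}(I)$;*
- *the tuple of order $2d$ lists all the means and all the moments $M_j^{(2)}(I),M_j^{(4)}(I),\ldots,M_j^{(2d)}(I)$.*

*For the whole population, we write simply $E_j$ and $t$.*

**Definition 3.** *A* distance function *assigns to any two tuples $t,t'$ of equal length a number $\rho(t,t')\ge0$, which is zero exactly when $t=t'$.*

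**Definition 4.** *Fix $\rho$ and a kind of statistics tuple. The input of the corresponding* sample selection problem *is a population and a positive integer $n<N$. The task is to find a sample $I$ that minimizes $\rho(t(I),t)$ subject to $|I|=n$.*

## III. Main results

The following are Propositions 1–3 of [2], with the addition that 0/1 data suffice.

**Proposition 1.** *Sample selection with $E$-tuples is NP-hard for each distance function $\rho$, even if all $x_{j,i}\in\{0,1\}$.*

**Proposition 2.** *Sample selection with $(E,V)$-tuples is NP-hard for each distance function $\rho$, even if all $x_{j,i}\in\{0,1\}$.*

**Proposition 3.** *Sample selection with tuples of order $2d$ is NP-hard for each distance function $\rho$ and each integer $d\ge1$, even if all $x_{j,i}\in\{0,1\}$.*

## IV. Proof of Propositions 1–3

### A. Main idea: reduction from the one-in-three problem

In the *one-in-three problem*, we are given three-element sets $C_1,\ldots,C_k\subseteq\{1,\ldots,m\}$. We must decide whether some set $T\subseteq\{1,\ldots,m\}$ meets every $C_j$ in exactly one element. This problem, also called positive 1-in-3 SAT, is NP-complete; see [7] and [3, problem LO4].

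### B. Reduction: explicit description

Take $N=3m$ and $n=m$. Let $x_{j,i}=1$ if $i\in C_j$, and $x_{j,i}=0$ otherwise. This table can be built in polynomial time. For every sample $I$ of size $m$,

$$E_j=\frac{3}{3m}=\frac1m,\qquad E_j(I)=\frac{|I\cap C_j|}{m}.$$

In a list of zeros and ones with mean $E$, the fraction of ones is $E$, so the central moment of order $r$ is $E(1-E)^r+(1-E)(-E)^r$. Thus, equal means imply equal moments. For all three kinds of tuple, we therefore have

$$\rho(t(I),t)=0\iff |I\cap C_j|=1\ \text{ for all } j.\tag{1}$$

### C. Equivalence

Let $I^*$ be any optimal sample. If $I^*$ meets every $C_j$ exactly once, then $I^*\cap\{1,\ldots,m\}$ solves the one-in-three instance.

Conversely, suppose that the instance has a solution $T$. Add to it $m-|T|$ of the objects $m+1,\ldots,3m$, which belong to no $C_j$. By (1), the resulting sample has distance 0. Hence $I^*$ also has distance 0, and by (1) it meets every $C_j$ exactly once.

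So we can decide the instance by checking whether $|I^*\cap C_j|=1$ for all $j$. This proves Propositions 1–3. ∎

*Comment.* The proof never evaluates $\rho$. It also remains valid if odd central moments are added to the tuples.

## V. Auxiliary results

### A. Motivations

Propositions 4–6 of [2] show that the three problems stay NP-hard when the sample must form the fraction $1/q$ of the population, for a fixed even $q$. Our argument gives this too, and it does not require $q$ to be even.

### B. Definitions

**Definition 5.** *For an integer $q\ge2$, sample selection with* relative size $1/q$ *is the problem of Definition 4 restricted to inputs with $N=qn$.*

### C. Results

**Proposition 4.** *Fix an integer $q\ge2$, a distance function $\rho$, and any kind of tuple from Definition 2. Then sample selection with relative size $1/q$ is NP-hard, even if all $x_{j,i}\in\{0,1\}$.*

### D. Proof of Proposition 4

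*Case $q\ge3$.* Start from the *one-in-$q$ problem*, in which every $C_j$ has $q$ elements, and take $N=qm$ and $n=m$. Again $E_j=1/m$, and at least $m$ objects are available for padding. So the argument of Section IV applies.

For completeness, we recall why the one-in-$q$ problem is NP-hard, adapting Karp's reduction from coloring to exact cover [5]. For each fixed $q\ge3$, deciding whether a graph is $q$-colorable is NP-complete [3, problem GT4]. Given a graph, create an element $(v,c)$ for each vertex $v$ and color $c$, and form the following sets:

- for each vertex $v$, the set $\{(v,1),\ldots,(v,q)\}$;
- for each edge $uv$ and color $c$, the set consisting of $(u,c)$, $(v,c)$, and $q-2$ new elements used nowhere else.

A solution gives each vertex exactly one color, and it never gives the same color to both ends of an edge. Conversely, given a proper coloring, select its pairs $(v,c)$, and then select one new element from each set that has not yet been met. The result is a solution.

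*Case $q=2$.* We use the familiar device of adding a common element to all triples. Take a one-in-three instance. Increasing $m$ by one, we may assume that $m$ lies in no $C_j$. Let $D_j=C_j\cup\{m\}$, $N=2m$, and $n=m$, and let characteristic $j$ be the indicator of $D_j$. Now $E_j=2/m$. As in (1), a sample of size $m$ has distance 0 if and only if it meets every $D_j$ exactly twice.

If $T$ is a solution, then $T\cup\{m\}$ meets every $D_j$ exactly twice, and it can be padded to size $m$ with objects from $m+1,\ldots,2m$. Hence every optimal sample meets every $D_j$ exactly twice.

Conversely, if a sample meets every $D_j$ exactly twice, then so does its complement. Whichever of these two sets contains $m$ meets every $C_j$ exactly once, so the instance has a solution. Thus, an optimal sample again decides the instance. ∎

### E. Comment on the number of characteristics

The propositions of [2] restrict neither $k$ nor the size of the values. The instances constructed there have $k=2$ and exponentially large values, while ours have unbounded $k$ and values 0 and 1.

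Hardness for $k=2$ is thus an extra consequence of the original construction. For even $q$, it too can be checked without induction, if the labels $q^i$ of [2] are replaced by $B^i$ with $B=q+1$. Given positive integers $s_1,\ldots,s_m$, let group $i$ consist of $q/2$ objects with values $(s_i,B^i)$ and $q/2$ objects with values $(-s_i,B^i)$, and let $n=m$.

Suppose that a sample takes $c_i$ objects from group $i$. The equality $E_2(I)=E_2$ says that $\sum c_iB^i=\sum B^i$. Since $0\le c_i<B$, uniqueness of base-$B$ expansions makes this equivalent to $c_1=\cdots=c_m=1$. For such a sample, $E_1(I)=E_1$ says that the chosen signs satisfy $\sum\pm s_i=0$. When both equalities hold, the even moments agree as well, because the absolute deviations from the means are constant within each group. So distance 0 is attainable exactly when the $s_i$ can be split into two parts with equal sums, which is NP-complete to decide [5].

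## VI. Conclusions

The NP-hardness theorem of [2] follows from two facts: a perfectly representative third of a population contains one of the three holders of each yes/no characteristic, and the mean of 0/1 data determines all its moments. When the number of characteristics is part of the input, the problem is therefore hard already for yes/no data, and it remains hard for every fixed relative size $1/q$ with integer $q\ge2$.
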